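\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\cA{\mathcal{A}}
\newcommand\cL{\mathcal{L}}
\newcommand\cW{\mathcal{W}}
\newcommand\loss{\mathfrak{l}}
\newcommand\sk{\mathsf{k}}
\newcommand\tq{\tilde q}
\newcommand\ta{\tilde\alpha}
\newcommand\tm{\tilde m}
\newcommand\tv{\tilde v}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Global Turnpike Theorem for the Mean Field Game of Production and Exploration with Small Discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
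We study the Cournot mean field game of Ludkovski and Yang, in which producers extract a commodity and replenish their reserves through a controlled point process. For a constant discovery rate, they observed numerically that the market settles at a stationary equilibrium, and left the proof open. We give a proof for small discoveries. Suppose that initial reserves are bounded and that exploration has a positive, but not prohibitive, marginal cost. Scale the size of discoveries by $\epsilon$ and their frequency by $1/\epsilon$. For $\epsilon$ below a threshold depending on the other parameters, the stationary equilibrium is unique and every equilibrium satisfies an exponential turnpike estimate, uniformly in $\epsilon$. On an infinite horizon, and after a time independent of $\epsilon$, the convergence rate is at least of order $\epsilon^{-1/3}$, up to a logarithmic factor. In contrast, making discoveries easy without making them small can delay convergence for an arbitrarily long time.
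\end{abstract}

\section{Introduction}

An oil producer runs down her reserves by extracting and rebuilds them by exploring. Ludkovski and Yang \cite{LY} describe a market of many such producers as a mean field game (MFG). Exploration effort sets the intensity of a point process whose jumps are discoveries of a fixed size, and the price decreases linearly in aggregate output. The model combines the single-agent exploration problems of \cite{AC,DP} and the duopoly of \cite{LS} with the Cournot MFGs of \cite{GLL,CS,CS2}.

Since discoveries can offset extraction, the market may have a steady state. In \cite{LY} this state is computed by solving the game on a long interval $[0,T]$ and reading off the solution at $T/2$. The procedure presupposes a \emph{turnpike property}: far from both ends of the horizon, an equilibrium should be close to a stationary one that does not depend on the initial reserves. This property is also what makes the steady state a prediction about the market. It is observed numerically, and left as an open problem, in \cite[Section 5.1]{LY}.

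\subsection{Mean field games on long horizons}

Turnpike theorems for monotone MFGs with Brownian noise on the torus go back to Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP1,CLLP2}. They were developed in \cite{CaP,CiP}, which also treat the vanishing discount limit. Ersland, Jakobsen and Porretta \cite{EJP} allow fractional diffusion, and Cecchin et al.\ \cite{CCDE} use couplings to handle weak interactions. H\"ofer \cite{Ho} treats every discount rate for potential games with Brownian noise and a quadratic Hamiltonian. Recent results for diffusive harvesting models are in \cite{LMN,AM}. For Cournot MFGs, existence and uniqueness have been studied with Brownian noise \cite{GB} and with jump-diffusions \cite{GIN}.

These results do not cover the exploration game, which presents two obstacles. First, there is no diffusion. A discovery does not change reserves modulo the discovery size, and the reserves distribution has an atom at zero. Second, profits are discounted. Equilibria solve a concave planning problem, but discounted concave problems can have periodic solutions \cite{BN}. The classical remedy \cite{CaSh,McK} is to take the discount rate small compared with the stability of the undiscounted problem. Here, however, impatience is the very force that pulls reserves down, so the restoring drift disappears together with the discount rate.

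\subsection{Summary of Contributions}

We prove the turnpike property in the scaling of \cite[Section 6]{LY}, where discoveries have size $\epsilon\delta$ and arrive at rate $\lambda/\epsilon$ per unit of effort. We assume that $\lambda$ is constant, that initial reserves are bounded, and that the marginal cost of exploration satisfies \eqref{eq:ass}. The discount rate $r$ and the other coefficients are arbitrary, but $\epsilon$ must lie below a threshold that depends on them. Theorem~\ref{thm:main} shows that the stationary equilibrium is unique, and that the distance to it at time $t$ is at most
\[
C\big(e^{-\nu_\epsilon(t-t_0)}+e^{-c(T-t)}\big),\qquad \nu_\epsilon=c\,\epsilon^{-1/3}|\log\epsilon|^{-7},
\]
with $c,C,t_0$ independent of $\epsilon$ and $T$. The estimate covers the price, the reserves distribution, the value function and the controls. It requires neither weak interaction nor a start near the steady state.

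In this regime, therefore, there are no persistent price cycles, and the $T/2$ approximation is exponentially accurate. Moreover, the rate $\nu_\epsilon$ grows as the noise vanishes. It matters that discoveries are small and not merely easy: at a fixed discovery size, convergence from a point mass takes time at least of order $\sqrt\lambda$ as $\lambda\to\infty$ (Proposition~\ref{prop:slow}).

In natural units the discount rate is $\rho=\epsilon r$. We show that reserves under the stationary policy mix at a rate of order at least $\rho^{2/3}$, which beats $\rho$. The exponent is that of a Brownian motion held against a wall by a linear potential \cite{FS}. The main estimate, Proposition~\ref{prop:resp}, bounds the effect on future aggregate output of any departure from the stationary policy. It comes from coupling two producers at equal \emph{cumulative output}, rather than at equal times. We insert it into the value-loss method of turnpike theory \cite{McK}. No regularity of the time-dependent value function is needed.

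Section~\ref{sec:model} sets up the model and Section~\ref{sec:eq} states the main results. Section~\ref{sec:stat} analyzes the stationary equilibrium. Section~\ref{sec:fluid} extracts an a priori bound from the fluid limit, and Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:concl} lists what remains open. The supporting proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Producers and equilibrium}

Fix a horizon $T\in(0,\infty]$. A \emph{plan} consists of a filtered probability space carrying initial reserves $X_0$, progressively measurable controls $q,a\ge0$, and a counting process $N$ of intensity $\lambda a_t/\epsilon$. We require $\E\int_0^Te^{-rt}(q_t^2+a_t^2)\,dt<\infty$ and
\[
X_t=X_0-\int_0^tq_s\,ds+\epsilon\delta N_t\ge0 .
\]
The filtration may contain private randomization. Given a price path $p$, the plan earns
\begin{equation}\label{eq:payoff}
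\E\int_0^Te^{-rt}\Big[p(t)q_t-\kappa_1q_t-\frac{\beta_1}2q_t^2-\kappa_2a_t-\frac{\beta_2}2a_t^2\Big]dt .
\end{equation}
We write $m_t$ for the law of $X_t$, and $v(t,x)$ for the value of this problem started from reserves $x$ at time $t$. Throughout, $r,\lambda,\delta,\beta_1,\beta_2>0$, $\kappa_1\ge0$, and
\begin{equation}\label{eq:ass}
0<\kappa_2<\lambda\delta(L-\kappa_1),
\end{equation}
where $L$ is the price at zero supply. The upper bound says that some exploration pays at that price in the fluid limit.

\begin{defn}
An \emph{equilibrium} with initial law $m_0$ is a plan that maximizes \eqref{eq:payoff}, among plans with $X_0\sim m_0$, for its own clearing price $p(t)=L-\E q_t$. It is \emph{stationary} if $T=\infty$ and $p(t)$ and $m_t$ are constant.
\end{defn}

Feedback equilibria obtained by verification from the HJB--transport system of \cite{LY} are a special case.

\subsection{Change of units}

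Measure time in units of $\epsilon$, reserves in units of $\epsilon\delta$, and production rates in units of $\delta$. Put $\alpha=\lambda a$ and
\[
\rho=\epsilon r,\quad P=\frac{p-\kappa_1}{\beta_1\delta},\quad A=\frac{L-\kappa_1}{\beta_1\delta},\quad\gamma=\frac1{\beta_1},\quad k=\frac{\kappa_2}{\lambda\beta_1\delta^2},\quad b=\frac{\beta_2}{\lambda^2\beta_1\delta^2}.
\]
Then $dX_t=-q_t\,dt+dN_t$, where $N$ has intensity $\alpha_t$. The payoff is $\epsilon\beta_1\delta^2$ times
\[
\E\int_0^Te^{-\rho t}\big[P(t)q_t-\tfrac12q_t^2-\psi(\alpha_t)\big]dt,\qquad\psi(\alpha)=k\alpha+\tfrac b2\alpha^2 .
\]
The market clears at $P=A-\gamma Q$, where $Q(t)=\E q_t$, and \eqref{eq:ass} reads $0<k<A$. Only $\rho$ depends on $\epsilon$. We use these units everywhere except in Section~\ref{sec:main}, and set
\[
\ell=\rho^{-1/3},\qquad\Delta f(x)=f(x+1)-f(x),\qquad G(z)=\sup_{\alpha\ge0}\{\alpha z-\psi(\alpha)\}=\frac{((z-k)^+)^2}{2b}.
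\]
The steady output, shadow price of reserves, and market price of the fluid model are
\[
\theta_0=\frac{A-k}{1+b+\gamma},\qquad\mu_0=k+b\theta_0,\qquad P_0=\mu_0+\theta_0=A-\gamma\theta_0 .
\]

\section{Mean field game Nash equilibrium}\label{sec:eq}

\subsection{Basic properties}

As in Lucas and Prescott \cite{LP}, equilibria maximize total surplus,
\[
\cW=\int_0^Te^{-\rho t}\Big(AQ(t)-\frac\gamma2Q(t)^2-\E\big[\tfrac12q_t^2+\psi(\alpha_t)\big]\Big)dt .
\]
The following facts are proved by standard arguments in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $\rho>0$ and $x_{\rm sat}=(A/\rho)\log(A/k)$.
\begin{enumerate}
\item[(i)] The equilibria are the maximizers of $\cW$. One exists for every $m_0$, and its price is unique.
\item[(ii)] In equilibrium, $q\le A$, $\alpha\le A/b$, and no discovery occurs while $X>x_{\rm sat}$.
\item[(iii)] The equilibrium price has a right-continuous version for which $e^{-\rho t}P(t)$ is nonincreasing. In particular, $P(s)-P(t)\le\rho A(s-t)$ for $s\ge t$.
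\end{enumerate}
\end{lemma}

We always use this version of the price. Note that a plan can be continued differently after time $t$ on any event known at $t$. An equilibrium is therefore conditionally optimal from each $t$, and its restriction to $[t,T]$ maximizes the remaining surplus.

\subsection{Main results}\label{sec:main}

This subsection uses the original units. We write $W_1$ for the $1$-Wasserstein distance.

\begin{theorem}[Global turnpike]\label{thm:main}
Assume \eqref{eq:ass} and fix $\bar x<\infty$. There are $\epsilon_0,t_0,c,C>0$, depending only on $\bar x$ and $L,r,\lambda,\delta,\kappa_1,\kappa_2,\beta_1,\beta_2$, such that the following hold for $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] A stationary equilibrium exists, and its price $\tilde p$ and reserves distribution $\tm$ are unique. It is sustained by feedback controls $(\tq,\tilde a)$ with value function $\tv$.
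\item[(ii)] For every $T\in(0,\infty]$, every $m_0$ supported in $[0,\bar x]$, every equilibrium, and every $t\in[0,T)$,
\begin{multline}\label{eq:main}
|p(t)-\tilde p|+W_1(m_t,\tm)+\sup_{x\ge0}|v(t,x)-\tv(x)|\\
+\E\int_t^Te^{-r(s-t)}\big(|q_s-\tq(X_s)|^2+|a_s-\tilde a(X_s)|^2\big)ds
\le C\big(e^{-\nu_\epsilon(t-t_0)}+e^{-c(T-t)}\big),
\end{multline}
where $\nu_\epsilon=c\,\epsilon^{-1/3}|\log\epsilon|^{-7}$. The last term is absent if $T=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The left side of \eqref{eq:main} is bounded uniformly in $\epsilon$. Hence the error at $t=T/2$ is at most $C'e^{-c'T}$, with constants independent of $\epsilon\le\epsilon_0$. The delay $t_0$ cannot be dropped: production is at most $(L-\kappa_1)/\beta_1$, while mean stationary reserves are $O(\epsilon^{2/3})$ by Proposition~\ref{prop:mix}. Finally, the proof only uses that $\rho=\epsilon r$ is small. It therefore also gives an exponential turnpike estimate for a fixed discovery size and small $r$.
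\end{remark}

Uncertainty can also be removed by letting $\lambda\to\infty$ at a fixed discovery size. This has the opposite effect (Appendix~\ref{app:slow}).

\begin{prop}\label{prop:slow}
Fix $\epsilon$ and all parameters other than $\lambda$, with $L>\kappa_1$. There is $c>0$ such that the following holds for all large $\lambda$. If $m_0$ is a point mass, then every equilibrium satisfies $W_1(m_t,\tm)\ge c$ for $t\le T\wedge c\sqrt\lambda$ and every stationary equilibrium distribution $\tm$.
\end{prop}

\section{Stationary mean field game Nash equilibrium}\label{sec:stat}

We return to the rescaled units. Let $\Xi=\max\{r\bar x/\delta,\,1+A\log(A/k)\}$. By Lemma~\ref{lem:basic}, equilibrium reserves stay in $[0,\Xi/\rho]$ when $\rho\le1$. From now on $\rho$ is sufficiently small. Positive constants $c,C$ depend only on $A,\gamma,k,b,\Xi$ and may change from line to line.

\subsection{Game value function at a constant price}

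Fix a constant price $P\in[(k+P_0)/2,A]$. The next lemma is proved in Appendix~\ref{app:hjb}.

\begin{lemma}\label{lem:hjb}
There is a concave $C^1$ function $\tv:[0,\infty)\to[0,A^2/(2\rho)]$ with
\begin{equation}\label{eq:hjb}
\rho\tv=\tfrac12(P-\tv')^2+G(\Delta\tv),\qquad\tv'(0)=P .
\end{equation}
The production rate $\tq=P-\tv'$ is increasing, concave, at most $P$, and $C^1$ on $(0,\infty)$. The intensity $\ta=G'(\Delta\tv)$ is nonincreasing, vanishes beyond $x_{\rm sat}$, and satisfies $|\ta'|\le\tq'/b$. Moreover,
\begin{equation}\label{eq:euler}
\tq\,\tq'=\rho\tv'+\ta\,\Delta\tq\qquad(x>0).
\end{equation}
Let $\theta$ be the common value of $\tq$ and $\ta$ at the zero of the drift $B=\ta-\tq$. Then $\theta=\frac{P-k}{1+b}+O(\sqrt\rho)$. There are constants $K_0,M\ge1$ such that
\begin{gather}
-C/x\le\tq(x)-\theta\le C\sqrt{\rho x},\qquad-C\sqrt{\rho x}\le B(x)\le C/x,\label{eq:e1}\\
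-B(x)\ge\tq(x)-\theta\ge c\sqrt{\rho x\wedge1}\qquad(x\ge K_0\ell),\label{eq:e2}\\
(x+M)B(x)\ge0.9\,\theta-Cx^2/\ell^2,\label{eq:e3}\\
\tq(x)\ge c\sqrt{x\wedge1},\qquad\tq'(x)\le C(x^{-2}+\ell^{-2}).\label{eq:e4}
\end{gather}
For each fixed $K$ and small $\rho$, also $\tq'\ge c_K\ell^{-2}$ on $(0,K\ell]$.
\end{lemma}

Define the \emph{loss rate} of a plan by
\begin{equation}\label{eq:loss}
\loss_t=\tfrac12(q_t-\tq(X_t))^2+\psi(\alpha_t)-\alpha_t\Delta\tv(X_t)+G(\Delta\tv(X_t)).
\end{equation}
It vanishes under the feedback $(\tq,\ta)$. In general it is at least $\frac12(q_t-\tq(X_t))^2+\frac b2(\alpha_t-\ta(X_t))^2$. Write $\E_t$ for conditional expectation at time $t$. It\^o's formula and \eqref{eq:hjb} give
\begin{equation}\label{eq:verif}
\E_t\!\int_t^T\!e^{-\rho(s-t)}\big[Pq_s-\tfrac12q_s^2-\psi(\alpha_s)\big]ds=\tv(X_t)-\E_t\Big[\int_t^T\!e^{-\rho(s-t)}\loss_s\,ds+e^{-\rho(T-t)}\tv(X_T)\Big].
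\end{equation}
So $\tv$ is the value function for $T=\infty$, and the feedback is optimal.

\subsection{Stationary reserves distribution}

Under the feedback, reserves form a Markov process with semigroup $\Pi_s$ and generator
\[
\cA f=-\tq f'+\ta\,\Delta f\quad(x>0),\qquad\cA f(0)=\ta(0)\Delta f(0).
\]
It leaves $[0,2\Xi/\rho]$ invariant. Let $V(x)=\exp\big((1+x^2/\ell^2)^{1/4}\big)$. Appendix~\ref{app:mix} proves the following.

\begin{prop}[Mixing]\label{prop:mix}
On $[0,2\Xi/\rho]$ we have $\cA V\le\ell^{-2}(C-cV)$. The process has a unique invariant law $\tm$ there, $\langle\tm,V\rangle\le C$, and for some constant $c_0>0$,
\[
\|\Pi_s(x,\cdot)-\tm\|_{TV}\le CV(x)e^{-c_0s/\ell^2}.
\]
\end{prop}

\begin{cor}\label{cor:stat}
There is a stationary equilibrium with price $\tilde P\in[(k+P_0)/2,A]$ and feedback $(\tq,\ta)$.
\end{cor}

\begin{proof}
By invariance, $\tilde Q(P):=\langle\tm,\tq\rangle=\langle\tm,\ta\rangle$. We have $\tq\le\theta+C\sqrt{\rho x}$ and $\ta\ge\theta-C\sqrt{\rho x}$, so $\tilde Q(P)=\frac{P-k}{1+b}+O(1/\ell)$. Thus $A-\gamma\tilde Q(P)-P$ changes sign on the interval.

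It remains to check continuity. The value function is Lipschitz in $P$, and it is concave and $C^1$ in $x$ with $\tv'(0)=P$. So $\tq$ and $\ta$ depend continuously on $P$, locally uniformly in $x$. Hence $\Pi_s\tq(0)$ is continuous in $P$. By Proposition~\ref{prop:mix} it converges to $\tilde Q(P)$ as $s\to\infty$, uniformly in $P$.
\end{proof}

From here on, tildes refer to this equilibrium.

\subsection{Response of aggregate production}

Suppose that at time $t$ all producers switch to the stationary feedback. Their excess output at time $t+s$ is then $\langle m_t-\tm,\Pi_s\tq\rangle$. Let $\mathcal F$ consist of $\tq$ and all $C^1$ functions with $|f'|\le\ell^{-6}$, and put
\[
y(t)=\sup_{f\in\mathcal F}\Big(\int_0^\infty\langle m_t-\tm,\Pi_sf\rangle^2ds\Big)^{1/2}.
\]
The extra test functions serve to control $W_1$. Indeed, if $|f'|\le1$, then $s\mapsto\langle m_t-\tm,\Pi_sf\rangle$ is $C$-Lipschitz. Its squared $L^2$ norm is therefore at least $c|\langle m_t-\tm,f\rangle|^3$, and
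\begin{equation}\label{eq:W1}
W_1(m_t,\tm)^3\le C\ell^{12}y(t)^2 .
\end{equation}
Our main estimate bounds $y$ by past losses. It is proved in Appendix~\ref{app:resp}.

\begin{prop}[Response estimate]\label{prop:resp}
Let $S(x)=C_1\ell^2(\sqrt{x/\ell}+\log\ell)$, with $C_1$ a sufficiently large constant. For every plan with bounded controls and reserves in $[0,\Xi/\rho]$, and all $t_1\le t$,
\begin{equation}\label{eq:resp}
y(t)\le y_0(t-t_1)+\int_{t_1}^t\sk(t-\sigma,\sigma)\,(\E\loss_\sigma)^{1/2}d\sigma,
\end{equation}
where
\[
\sk(\tau,\sigma)=\log^2\!\ell\,\Big(\frac{\PP(S(X_\sigma)\ge\tau)}{\tau\wedge\ell^2}\Big)^{1/2}+\ell^{-2}e^{-c_0\tau/(2\ell^2)},\qquad
y_0(\tau)^2=C\int_\tau^\infty\big(1\wedge e^{C\ell-2c_0s/\ell^2}\big)ds .
\]
\end{prop}

\section{Fluid limit of the exploration process}\label{sec:fluid}

Proposition~\ref{prop:resp} is useful only when few producers hold large reserves. In the fluid model all reserves are used up in finite time, after which producers find exactly what they sell. Comparison with that model gives the following bound (Appendix~\ref{app:fluid}).

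\begin{prop}\label{prop:fluid}
There is a constant $C_2$ such that every equilibrium with $X_0\le\Xi/\rho$ satisfies
\[
\E X_t^{3/2}\le C\ell^{5/2}\qquad\text{for }C_2/\rho\le t<T .
\]
\end{prop}

Together with $\langle\tm,V\rangle\le C$, this gives, for the same $t$,
\begin{equation}\label{eq:apriori}
\E S(X_t)^3\le C\ell^7,\qquad\rho W_1(m_t,\tm)\le C\ell^{-4/3}.
\end{equation}

\section{Convergence to the stationary equilibrium}\label{sec:conv}

Fix an equilibrium with $X_0\le\Xi/\rho$, and define
\begin{gather*}
j(t)=\frac\gamma2(Q(t)-\tilde Q)^2+\E\loss_t,\qquad\cL(t)=\int_t^Te^{-\rho(s-t)}j(s)\,ds,\\
d(t)=|P(t)-\tilde P|+\rho W_1(m_t,\tm)+\rho\cL(t).
\end{gather*}
By Lemma~\ref{lem:basic}, $j$ and $d$ are bounded by a constant. We have $AQ-\frac\gamma2Q^2=\tilde PQ+\frac\gamma2\tilde Q^2-\frac\gamma2(Q-\tilde Q)^2$. So by \eqref{eq:verif}, maximizing the surplus after $t$ amounts to minimizing $\cL(t)+e^{-\rho(T-t)}\E\tv(X_T)$. Comparing with a switch to the stationary feedback at $t$ yields
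\begin{equation}\label{eq:compare}
\cL(t)\le\frac\gamma2y(t)^2+C\ell^3e^{-\rho(T-t)} .
\end{equation}
Thus future losses are bounded by $y$, and $y$ is bounded by past losses. The next lemma combines the two bounds.

\begin{lemma}\label{lem:gain}
Let $C_2/\rho\le t_1<t_2\le T$ and $\rho\le\nu\le c_0/(2\ell^2)$. Put
\[
\sk(\tau)=\sup_{t_1\le\sigma<t_2}\sk(\tau,\sigma),\qquad K_\nu=\int_0^\infty e^{\nu\tau/2}\sk(\tau)\,d\tau .
\]
If $4\gamma\nu K_\nu^2\le1$, then for $t_1\le t<t_2$,
\[
d(t)\le C\eta(t)^c,\qquad\text{where }\eta(t)=e^{-\nu(t-t_1-C/\rho)}+e^{-\rho(T-t)} .
\]
\end{lemma}

\begin{proof}
Let $J(t)=\int_{t_1}^te^{-\nu(t-s)}j(s)\,ds$. Since $\cL'=\rho\cL-j$ and $\rho\le\nu$,
\[
\cL(t)+J(t)\le e^{-\nu(t-t_1)}\cL(t_1)+2\nu\int_{t_1}^te^{-\nu(t-s)}\cL(s)\,ds .
\]
By \eqref{eq:resp} and Young's convolution inequality,
\[
\int_{t_1}^te^{-\nu(t-s)}y(s)^2ds\le2\int_{t_1}^te^{-\nu(t-s)}y_0(s-t_1)^2ds+2K_\nu^2J(t).
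\]
Also $y_0(\tau)^2\le C\ell^3e^{-2\nu(\tau-C/\rho)}$ and $\cL(t_1)\le C\ell^3$. Insert \eqref{eq:compare} and absorb the term $2\gamma\nu K_\nu^2J\le J/2$. This gives
\begin{equation}\label{eq:LJ}
\cL(t)+J(t)\le C\ell^3\eta(t).
\end{equation}
Since $d$ is bounded, we may assume that $\eta(t)\le1$ and $t_1+1/\rho\le t\le T-1/\rho$.

Let $z=P(t)-\tilde P$. By Lemma~\ref{lem:basic}(iii), $|P-\tilde P|\ge|z|/2$ on an interval of length $c|z|/\rho\le1/\rho$. This interval ends at $t$ if $z>0$ and starts at $t$ if $z<0$. Since $j\ge(P-\tilde P)^2/(2\gamma)$, we get
\[
|z|^3\le C\rho\cL(t-1/\rho)\le C\eta(t),
\]
after enlarging the constant in $\eta$.

Finally, $\sqrt j\le Cj^{1/3}$. So \eqref{eq:resp}, H\"older's inequality and \eqref{eq:LJ} give
\[
y(t)\le y_0(t-t_1)+C\Big(\int_0^\infty e^{\nu\tau/2}\sk(\tau)^{3/2}d\tau\Big)^{2/3}J(t)^{1/3}\le\ell^C\eta(t)^{1/3}.
\]
Here we used $\sk(\tau)\le2(\tau\wedge1)^{-1/2}\log^2\ell$ and $K_\nu\le C\ell^{3/2}$. By \eqref{eq:W1} and \eqref{eq:apriori}, $\rho W_1(m_t,\tm)$ is bounded both by $\ell^C\eta(t)^{2/9}$ and by $C\ell^{-4/3}$. A weighted geometric mean of these two bounds eliminates $\ell$.
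\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a first exponential estimate.} Take $t_1=C_2/\rho$ and $t_2=T$. By \eqref{eq:apriori}, $\PP(S(X_\sigma)\ge\tau)\le1\wedge C\ell^7\tau^{-3}$. This probability vanishes for $\tau>C/\rho$. Let $\nu=c_1\rho\log\ell$, with $c_1$ so small that $e^{\nu\tau/2}\le\ell^{1/12}$ for $\tau\le C/\rho$. Then
\[
K_\nu\le C\ell^{1/12}\,\ell^{4/3}\log^2\ell,\qquad\nu K_\nu^2\le C\ell^{-1/6}\log^5\ell .
\]
Lemma~\ref{lem:gain} therefore applies for small $\rho$. With some $c\in(0,1)$,
\begin{equation}\label{eq:step1}
d(t)\le C\big(\ell^{\,C-c\rho t}+e^{-c\rho(T-t)}\big).
\end{equation}

\emph{Step 2: exponential moments of reserves.} An individual producer could switch to the stationary feedback at time $t$. Her conditional optimality and \eqref{eq:verif} give
\begin{equation}\label{eq:cond}
\E_t\int_t^Te^{-\rho(s-t)}\loss_s\,ds\le A\int_t^Te^{-\rho(s-t)}|P(s)-\tilde P|\,ds+C\ell^3e^{-\rho(T-t)} .
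\end{equation}
By \eqref{eq:step1}, the right side is at most $\ell^{-4}$ for $C_3/\rho\le t<T':=T-C_4\rho^{-1}\log\ell$, with suitable constants $C_3,C_4$.

Fix such a $t$. The controls are bounded and $|V'|\le CV/\ell$. Hence $V(X_s)\ge cV(X_t)$ and $\E_tV(X_s)^2\le CV(X_t)^2$ for $s\in[t,t+1]$. The drift of $V(X_s)$ is at most $\cA V(X_s)+C\ell^{-1}\loss_s^{1/2}V(X_s)$. By Proposition~\ref{prop:mix} and Cauchy--Schwarz,
\[
\E_tV(X_{t+1})\le(1-c\ell^{-2}+C\ell^{-3})V(X_t)+C\ell^{-2}.
\]
Since $V(X_t)\le e^{C\ell}$ always, $C\ell^3$ iterations give $\E V(X_t)\le C$ for $C_5/\rho\le t<T'$.

\emph{Step 3: the fast rate.} If $C_5/\rho<T'$, take $t_1=C_5/\rho$ and $t_2=T'$. Now $\PP(S(X_\sigma)\ge\tau)\le1\wedge C\ell e^{-\tau/(C_1\ell^2)}$. For $\nu=\ell^{-2}\log^{-7}\ell$ this gives $K_\nu\le C\ell\log^3\ell$, so $\nu K_\nu^2\le C/\log\ell$. Lemma~\ref{lem:gain} yields
\begin{equation}\label{eq:final}
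d(t)\le C\big(e^{-c\nu(t-C_6/\rho)}+e^{-c\rho(T-t)}\big)
\end{equation}
on $[t_1,t_2)$. Choose $C_6\ge C_5$ large. Then \eqref{eq:final} is trivial for $t\le C_6/\rho$. For $t\ge\max(C_6/\rho,T')$ it follows from \eqref{eq:step1}, whose second term is then at least $\ell^{-cC_4}$ and dominates the first. So \eqref{eq:final} holds on all of $[0,T)$.

At prices at most $A$, only plans with $q\le A$ matter. By \eqref{eq:verif}, $\sup_x|v(t,x)-\tv(x)|$ is thus bounded by the right side of \eqref{eq:cond}. Hence $\rho\sup_x|v(t,x)-\tv(x)|$ also obeys \eqref{eq:final}. The controls are covered by the term $\rho\cL(t)$. Returning to the original units proves \eqref{eq:main}, with $t_0=C_6/r$.

\emph{Step 4: uniqueness.} Existence is Corollary~\ref{cor:stat}. Consider any stationary equilibrium. Its price $P$ is positive, since otherwise nobody would produce and $P=A$. By Lemma~\ref{lem:basic}(ii), the process $(X_t-x_{\rm sat}-1)^+$ is nonincreasing. Its law is constant, so the process is constant. A producer starting above $x_{\rm sat}+1$ would then never produce, which is not optimal. Thus the reserves lie in $[0,\Xi/\rho]$. Letting $t\to\infty$ in \eqref{eq:final} identifies the price and the law as $\tilde P$ and $\tm$.
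\end{proof}

\section{Conclusion}\label{sec:concl}

Under \eqref{eq:ass} and for small discoveries, the stationary equilibrium describes the long run of the production and exploration game from every initial distribution in a given bounded set. The mechanism is a separation of time scales: the stationary policy forgets the past much faster than producers discount the future.

We have not settled the turnpike question for all parameters. The threshold $\epsilon_0$ is not explicit, so we do not claim that it covers the numerical examples of \cite{LY}. For larger discoveries, Proposition~\ref{prop:slow} rules out a bound that is uniform in $\lambda$, but it does not rule out convergence. We also do not prove that the exponent $1/3$, or the rate in the terminal layer, is optimal. The case $\kappa_2=0$ and random discovery sizes would need further arguments.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

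\emph{(ii).} Let $P\le A$ be any price path. Replacing $q$ by $q\wedge A$ keeps a plan feasible and raises its payoff, strictly unless $q\le A$.

Next, suppose that some discoveries, counted by $N'$, are discarded, and that production is suspended whenever the reduced reserves are zero. The output lost by time $t$ is $\sup_{s\le t}(N'_s-X_s)^+\le N'_t$, and each lost unit is worth at most $A$. So production profits fall by at most $A\,\E\int e^{-\rho t}dN'_t$. Thinning the intensity to $\alpha\wedge(A/b)$ saves costs at a rate of at least $(k+A)(\alpha-A/b)^+$. This is a strict improvement unless $\alpha\le A/b$.

Finally, let $\sigma$ be the first discovery time with $X_{\sigma-}>x_{\rm sat}$, and $\sigma=\infty$ if there is none. Set $\alpha=0$ on $\{t\le\sigma,\ X_{t-}>x_{\rm sat}\}$. This discards only that discovery and saves at least $k\E e^{-\rho\sigma}$. No output is lost before time $\sigma+X_{\sigma-}/A$, so the loss is at most $A\E e^{-\rho\sigma-\rho X_{\sigma-}/A}$. This is strictly less than the saving unless $\sigma=\infty$ a.s.

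\emph{(i).} Plans can be mixed by tossing a coin at time $0$, and both $Q$ and expected costs are affine under mixing. Since $\cW$ is concave, a plan maximizes it exactly when it satisfies the first-order condition. That condition is optimality at the price $A-\gamma Q$. Strict concavity in $Q$ gives uniqueness of the price.

For existence, take a maximizing sequence among plans with $q\le A$ and $\alpha\le A/b$. The laws of $(X_0,N,\int q,\int\alpha)$ are tight in Skorokhod space by Aldous's criterion. In a limit, $N$ is a counting process, $X\ge0$, and the two integrals keep their Lipschitz bounds. By uniform integrability, $N-\int\alpha$ is a martingale in the canonical filtration. So the limit is a plan. Convexity makes $\cW$ upper semicontinuous, so this plan is a maximizer in the restricted class. It is therefore a best response to its own price within that class. By the proof of (ii), it is a best response among all plans.

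\emph{(iii).} Let a hat denote multiplication by $e^{-\rho t}$, and fix $h>0$. Postponing an adapted fraction of output by $h$ is always feasible. The first-order condition gives, for a.e.\ $t<T-h$,
\[
\hat P(t+h)-\E_t\hat q_{t+h}\le\hat P(t)-\hat q_t\qquad\text{on }\{q_t>0\}.
\]
Suppose $\hat P(t+h)>\hat P(t)$. Then $\hat q_t\le\E_t\hat q_{t+h}$ a.s., so $\hat Q(t)\le\hat Q(t+h)$. Since $\hat P=Ae^{-\rho t}-\gamma\hat Q$, this forces $\hat P(t+h)<\hat P(t)$, a contradiction. So $\hat P$ has a nonincreasing version, and $dP\le\rho P\,dt\le\rho A\,dt$. \qed

\subsection{Proof of Proposition \ref{prop:slow}}\label{app:slow}

Here $\rho,A,\gamma$ are fixed, $\psi(\lambda)$ does not depend on $\lambda$, and all constants are independent of $\lambda$. With $q_\infty=A/(1+\gamma)$, maximizing $\cW$ amounts to minimizing
\[
\int_0^Te^{-\rho t}\Big(\frac\gamma2(Q-q_\infty)^2+\E\big[\tfrac12(q_t-q_\infty)^2+\psi(\alpha_t)\big]\Big)dt .
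\]
Consider the plan $q=q_\infty\one_{\{X>0\}}$, $\alpha=\lambda\one_{\{X=0\}}$. Its discoveries are at least $1/q_\infty$ apart, so
\[
\E\int e^{-\rho t}\one_{\{X_t=0\}}dt=\lambda^{-1}\E\int e^{-\rho t}dN_t\le C/\lambda .
\]
The minimum is thus at most $C/\lambda$, from any starting time. Hence every equilibrium has $\E\int_0^t|q_s-q_\infty|\,ds\le C(1+t)\lambda^{-1/2}$. Since $N$ is integer-valued,
\[
\big|\E e^{2\pi iX_t}-e^{-2\pi iq_\infty t}\,\E e^{2\pi iX_0}\big|\le C(1+t)\lambda^{-1/2}.
\]
For a stationary equilibrium, the choice $t=1/(2q_\infty)$ gives $|\langle\tm,e^{2\pi ix}\rangle|\le C\lambda^{-1/2}$. From a point mass, $|\E e^{2\pi iX_t}|\ge1/2$ for $t\le c\sqrt\lambda$. Since $e^{2\pi ix}$ is Lipschitz, the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:hjb}}\label{app:hjb}

In this and the next two subsections, $v,q,\alpha$ denote $\tv,\tq,\ta$ unless stated otherwise. We write $u=v'=P-q$ and $w=q'$.

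\emph{Step 1: construction.} With $U=P^2/(2\rho)-v$, equation \eqref{eq:hjb} becomes
\[
U'=q-P,\qquad q(x)=\sqrt{P^2-2\rho U(x)-2G(U(x)-U(x+1))}.
\]
On $[0,\infty)$, solve the equation without the $G$ term, starting from $U(0)=k$. The solution decreases to $0$, so the $G$ term does vanish. There $w=\rho u/q$ is positive and decreasing. Continue the solution to the left by the method of steps, as long as $q>0$. Differentiation gives \eqref{eq:euler}.

If $w>0$ on $(x,\infty)$, then $u(x)>0$ and $\Delta q(x)>0$, so $w(x)>0$. Hence $w>0$ throughout, and $\alpha'=-\Delta q/b<0$ where $\alpha>0$. The function $w=\rho u/q+(\alpha/q)\Delta q$ is locally Lipschitz, and almost everywhere
\[
w'\le-\rho Pw/q^2+(\alpha/q)\Delta w .
\]
If $w$ is nonincreasing on $[x,\infty)$, the right side is negative near $x$. So $w$ is nonincreasing throughout. In particular $\Delta q\le w$ and $|\alpha'|\le w/b$.

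Going left, $U$ grows at least linearly, while $2\rho U\le P^2$. So $q$ reaches $0$ at a finite point, which we move to the origin. Finally, $u'\le-\rho u/A$ gives $u\le Ae^{-\rho x/A}$, so $\alpha=0$ beyond $x_{\rm sat}$.

\emph{Step 2: upper bounds.} Let $x_*$ be the zero of $B$ and $\beta=1+1/b$. Then $|q-\theta|\le|B|\le\beta|q-\theta|$. From \eqref{eq:euler} and $\Delta q\le w$,
\begin{equation}\label{eq:far}
(q-\alpha)w\le\rho P .
\end{equation}
Integration gives $(q(x)-\theta)^2\le2\rho P(x-x_*)$ for $x\ge x_*$. Hence
\[
b\theta=\Big(P-k-\int_{x_*}^{x_*+1}q\Big)^+=\big(P-k-\theta+O(\sqrt\rho)\big)^+ .
\]
This is the stated formula for $\theta$. In particular $\theta\ge c$, $x_*>0$ and $u(x_*)\ge k$.

Let $\Sigma(x)=\int_x^{x+1}q-q(x)$. By concavity and \eqref{eq:euler},
\begin{equation}\label{eq:Sigma}
\tfrac12\Delta q\le\Sigma\le\tfrac12w,\qquad-\Sigma'=w-\Delta q=\frac{B\Delta q+\rho u}q .
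\end{equation}
On $(0,x_*)$ put $z=\theta-q$. There $z\le B\le\alpha\le P/b$, so $-\Sigma'\ge Bw/\alpha\ge czw$. Integrating up to $x_*$ gives $-z'=w\ge2\Sigma\ge cz^2$, and hence $z\le C/x$. This proves \eqref{eq:e1}. Also $-\Sigma'\ge c\rho$ on $(0,x_*)$, so $w\ge c\rho(x_*-x)$. Thus $c\rho x_*^2\le z(x_*/2)\le C/x_*$, that is, $x_*\le C\ell$.

\emph{Step 3: the restoring drift.} On $[x_*,\infty)$ we have $\Sigma'\ge-C\rho$. By concavity,
\[
\Sigma(x_*)\le\Sigma(x_*+\ell)+C\rho\ell\le\frac{q(x_*+\ell)-\theta}{2\ell}+C\ell^{-2}\le C\ell^{-2}.
\]
If $x>x_*$ and $q(x)-\theta\le k/2$, then $u\ge k/2$ on $[x_*,x]$. Integrating \eqref{eq:Sigma} gives
\[
0\le\Sigma(x)\le C\ell^{-2}+C(q(x)-\theta)^2-c\rho(x-x_*).
\]
This proves \eqref{eq:e2}.

\emph{Step 4: derivatives.} Concavity and \eqref{eq:e1} give
\[
w(x)\le2\,\frac{q(x)-q(x/2)}x\le C\big(x^{-2}+\sqrt{\rho/x}\big)\le C(x^{-2}+\ell^{-2}).
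\]
For $K'$ large compared with $K$, \eqref{eq:e1} and \eqref{eq:e2} give $w(K\ell)\ge(q(K'\ell)-q(K\ell))/(K'\ell)\ge c_K\ell^{-2}$.

Since $q\ge\theta/2$ beyond a constant, concavity gives $q(1)\ge c$. Where $q\le q(1)/2$, we have $qw\ge\alpha\Delta q\ge c$. Hence $q\ge c\sqrt{x\wedge1}$, which completes \eqref{eq:e4}.

\emph{Step 5: repulsion from zero.} On $(0,x_*]$ we have $\beta\Delta q\le-B'\le\beta w$. By \eqref{eq:Sigma} and $x_*\le C\ell$,
\[
\Sigma(x)\le C\ell^{-2}+\frac1{q(x)}\int_x^{x_*}B\Delta q\le C\ell^{-2}+\frac{B(x)^2}{2\beta q(x)}\qquad\text{if }q(x)\ge\theta/2 .
\]
For such $x$ we also have $w\le C\rho+2\alpha\Sigma/q$. Therefore $-B'\le C\ell^{-2}+\alpha B^2/q^2$.

Choose a small constant $c'$ such that $0\le B\le c'$ implies $q\ge\theta/2$ and $\alpha/q^2\le1.01/\theta$. For a large constant $C'$, we then have $(1/B)'\le1.05/\theta$ wherever $C'/\ell\le B\le c'$. Since $B(0)\ge\theta>c'$, it follows that $1/B(x)\le1/c'+1.05\,x/\theta$ on an interval $[0,c\ell]$. This gives \eqref{eq:e3} there, with $M=A/c'$. For $x\ge c\ell$, \eqref{eq:e3} follows from $(x+M)B\ge-C(x/\ell)^{3/2}$. \qed

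\subsection{Proof of Proposition \ref{prop:mix}}\label{app:mix}

We use Harris's theorem in the following form \cite{HM,HMS}. Let $\Pi$ be a Markov kernel and $V\ge1$, with $\Pi V\le V/2+K_1$. Suppose that $\Pi(x,\cdot)$ and $\Pi(x',\cdot)$ have a common part of mass at least $c'>0$ whenever $V(x)+V(x')\le8K_1$. Then $\Pi$ has a unique invariant law $m$, with $\langle m,V\rangle\le2K_1$, and $\|\Pi^n(x,\cdot)-m\|_{TV}\le CV(x)e^{-cn}$. The constants depend only on $K_1$ and $c'$.

\emph{Step 1: drift condition.} Write $V=e^{\phi(x/\ell)}$ and $\cA V=BV'+\alpha(\Delta V-V')$. The second term is at most $C\ell^{-2}V/(1+x/\ell)$. The first is at most $C\ell^{-2}V$ by \eqref{eq:e1}, since $0\le\phi'(z)\le z$. For $K_0\ell\le x\le2\Xi/\rho$ it is at most $-c\ell^{-2}V$ by \eqref{eq:e2}, since $\phi'(z)\ge cz^{-1/2}$ for $z\ge1$. Thus $\cA V\le\ell^{-2}(C-cV)$, and $\Pi_sV\le e^{-cs/\ell^2}V+C$.

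Fix $K\ge K_0$. It now suffices to couple copies started from any $x,x'\le K\ell$ within time $C\ell^2$, with probability at least $c$. Constants below may depend on $K$.

\emph{Step 2: comparison with Poisson discoveries.} On $I=[K\ell,9K\ell]$, Lemma~\ref{lem:hjb} gives
\[
|q-\theta|+|\alpha-\theta|\le C/\ell,\qquad|\alpha'|\le C\ell^{-2},\qquad c\ell^{-2}\le q'\le C\ell^{-2}.
\]
Let $X^\circ$ follow the same flow as $X$, but jump at the constant rate $\theta$. Consider a path that stays in $I$ up to a time $s\le C\ell^2$. It has $n=X_s-X_0+\int_0^sq(X)\le C\ell^2$ jumps, at times $s_i$. With $h=\log(\alpha/\theta)$, the logarithm of the density of the law of $X$ with respect to that of $X^\circ$ is
\[
\sum_ih(X_{s_i-})-\int_0^s(\alpha(X)-\theta).
\]
A primitive of $h$ has bounded oscillation on $I$. Evaluating it along the path gives $\sum_ih(X_{s_i-})=\int_0^s(qh)(X)+O(1+n\ell^{-2})$. Since $qh-(\alpha-\theta)=O(\ell^{-2})$, the density lies in $[c,C]$ on such paths.

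We deduce a \emph{tube property}. Let $\varphi:[0,C]\to[2K,8K]$ be $C$-Lipschitz, with $\ell\varphi(0)=X_0$. Then with probability at least $c$,
\[
|X_t-\ell\varphi(t/\ell^2)|\le K\ell/2\qquad\text{for all }t\le C\ell^2 .
\]
Indeed, it is enough to prove this for $X^\circ_t=X_0+(N_t-\theta t)+\int_0^t(\theta-q(X^\circ))$. The rescaled drift $z\mapsto\ell(\theta-q(\ell z))$ is bounded and Lipschitz on $[K,9K]$, uniformly in $\ell$. By Gronwall's lemma, it suffices that $(N_{\ell^2t}-\theta\ell^2t)/\ell$ stay close to a given function from a compact family of Lipschitz functions. Donsker's theorem and the full support of Wiener measure bound this probability from below.

\emph{Step 3: coming within distance one.} For large $K'$, the function $f=e^{K'x/\ell}$ satisfies
\[
\cA f\ge f\Big(\frac{BK'}\ell+\frac{\alpha K'^2}{2\ell^2}\Big)\ge c\ell^{-2}\qquad\text{on }[0,3K\ell].
\]
So the process passes the level $3K\ell$ in mean time at most $C\ell^2$. It thus does so by time $C'\ell^2$ with probability at least $1/2$.

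Run the two copies independently and apply the tube property after these passage times. With probability at least $c$, the following happens during $[(C'+1)\ell^2,(C'+2)\ell^2]$: one copy stays within $K\ell/2$ of $5K\ell$, while the other moves from below $4K\ell$ to above $6K\ell$. Jumps have size one. So at some stopping time the copies are within distance one of each other, inside $[4K\ell,6K\ell]$.

\emph{Step 4: exact meeting.} Let $x,x'\in[4K\ell,6K\ell]$ with $|x-x'|\le1$, and let $s=\ell^2$. We perturb the jump times of $X^\circ$, an idea familiar from \cite{CarP}. Write them as $\xi+t_i$ with $0=t_0<t_1<\cdots$, where $\xi$ is exponential with rate $\theta$ and independent of $(t_i)$.

Fix a constant $R$. Let $\mathcal G$ be the event that no $t_i$ lies in $(s-R,s]$, and that the path from $x$ with $\xi=0$ stays within $K\ell/2+1$ of $x$ until time $s-R$. This event depends only on $(t_i)$, and $\PP(\mathcal G)\ge ce^{-\theta R}$.

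The flow does not expand distances. So on $\mathcal G$, for large $\ell$ and all $\xi\in[0,R]$, the paths from both $x$ and $x'$ stay in $I$ up to time $s$. Their number of jumps does not depend on $\xi$ and is of order $\ell^2$. Hence
\[
\frac{\partial X^\circ_s}{\partial\xi}=\sum_{i:\,t_i\le s-R}\Delta q\big(X^\circ_{(\xi+t_i)-}\big)\exp\Big(-\int_{\xi+t_i}^sq'(X^\circ)\Big)\in[c'',C''],
\]
with constants independent of $R$. Take $R=2/c''$. The two ranges of $\xi\mapsto X_s^\circ$ are then intervals of length at least $2$ whose left endpoints differ by at most $1$. They share a unit interval, on which both conditional densities are at least $\theta e^{-\theta R}/C''$. Integrate over $\mathcal G$ and use the density bound of Step 2. This shows that $\Pi_s(x,\cdot)$ and $\Pi_s(x',\cdot)$ have a common part of mass at least $c$.

Steps 3 and 4 give the required coupling. Harris's theorem, applied to $\Pi_{C\ell^2}$ with $C$ large, finishes the proof. \qed

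\subsection{Proof of Proposition \ref{prop:resp}}\label{app:resp}

Put $[s]=1+s\wedge\ell^2$. In Steps 1--3, $X$ follows the stationary feedback.

\emph{Step 1: time spent near zero.} We claim that for all $x$ and all $R\ge1$,
\begin{equation}\label{eq:anti}
\PP_x(X_s\le R)\le CR^2/[s].
\end{equation}
Let $Y(x)=(x+M)^2$. By \eqref{eq:e1} and \eqref{eq:e3},
\[
\cA Y=2(x+M)B+\alpha\ge\tfrac{11}4\theta-Cx^2/\ell^2,\qquad\tfrac12\alpha(\Delta Y)^2\le\tfrac94\theta Y+C .
\]
Let $f_s=\vartheta_se^{-\vartheta_sY}$, where $\vartheta_s'=-\frac52\theta\vartheta_s^2$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get
\[
(\partial_s-\cA)f_s\ge\vartheta_sf_s\Big[\tfrac14\theta-Cx^2/\ell^2+\vartheta_s\big(\tfrac14\theta Y-C\big)\Big].
\]
This is nonnegative as long as $C'\ell^{-2}\le\vartheta_s\le c'$, for suitable constants $C',c'$. Take $\vartheta_0=c'/R^2$. For $R\le c\ell$ and $s\le c\ell^2$, we obtain $\Pi_sf_0\le f_s\le\vartheta_s\le C/s$. Since $f_0\ge c/R^2$ on $[0,R]$, \eqref{eq:anti} follows in this range. Larger $s$ follow from the Markov property, and the bound is trivial for $R>c\ell$ or $s\le1$.

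Write $\pi_s=\PP_x(X_s=0)$. By \eqref{eq:euler},
\begin{equation}\label{eq:Aq}
\cA q=-\rho u+\big(\alpha(0)q(1)+\rho P\big)\one_{\{0\}},
\end{equation}
and the coefficient of the indicator lies in $[c,C]$. From \eqref{eq:anti}, a dyadic sum, and Dynkin's formula for $q$, we get
\begin{equation}\label{eq:near}
\pi_s\le\frac C{[s]},\qquad\E_x(1+X_s)^{-2}\le\frac{C\log\ell}{[s]},\qquad\int_0^s\pi_\sigma\,d\sigma\le C(1+\rho s).
\end{equation}

\emph{Step 2: the effect of one more discovery.} For $f\in\mathcal F$, let $F_s=\Pi_sf$ and $H_s=\Pi_s\cA f$, so that $F_s=f+\int_0^sH_\sigma\,d\sigma$. Let $\bar s=S(\Xi/\rho)\le C/\rho$. We claim that for $x\le\Xi/\rho$ and $s\le\bar s$,
\begin{equation}\label{eq:disp}
|\Delta F_s(x)|+|H_s(x)|\le\frac{C\log\ell}{[s]},\qquad\int_0^{\bar s}\big(|\Delta F_s(x)|+|H_s(x)|\big)ds\le C\log\ell .
\end{equation}
If $|f'|\le\ell^{-6}$, both terms are at most $C\rho$, which suffices. Now let $f=q$. The bounds on $H_s$ follow from \eqref{eq:Aq} and \eqref{eq:near}.

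For $\Delta F_s$ we use a coupling. Let $X'$ start from $x+1$, and put $Z=X'-1$. Define
\[
\mathsf e(z)=\frac{\Delta q(z)}{q(z)},\qquad\mathsf c(z)=\alpha(z)(1+\mathsf e(z))-\alpha(z+1)\ge\alpha(z)\mathsf e(z).
\]
Run a clock that rings at rate $\mathsf c(Z_s)$. Let $\zeta$ be the first time that the clock rings or $Z$ hits $0$. With $\mathcal E$ an independent exponential variable of rate $\alpha(0)$, define the lag
\[
D_s=\int_0^{s\wedge\zeta}\mathsf e(Z_\sigma)\,d\sigma+\mathcal E\,\one_{\{\zeta\le s,\ Z_\zeta=0\}} .
\]
Set $X_{s+D_s}=Z_s$ for $s<\zeta$, and $X_{s+D_s}=X'_s$ for $s\ge\zeta$. During the gap of length $\mathcal E$, if there is one, set $X=0$.

Before $\zeta$, in its own time, $X$ decreases at speed $q(Z+1)/(1+\mathsf e(Z))=q(Z)$. It jumps at rate $(\alpha(Z+1)+\mathsf c(Z))/(1+\mathsf e(Z))=\alpha(Z)$. At zero it waits the correct exponential time, and after $\zeta$ it copies $X'$. So in the time-changed filtration, $X$ is the feedback process started from $x$, and $s+D_s$ is a stopping time. Dynkin's formula gives
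\begin{equation}\label{eq:couple}
\Delta F_s(x)=\E[\Delta q(Z_s);\,s<\zeta]+\E\int_s^{s+D_s}\cA q(X_\sigma)\,d\sigma .
\end{equation}

The lag is of order one. Where $\alpha\ge\theta/2$ we have $\mathsf e\le C\mathsf c$, and elsewhere $\mathsf e\le C\rho$ by \eqref{eq:far}. Also, $\int_0^\zeta\mathsf c(Z)$ is dominated by a standard exponential variable. Hence $\PP(D_{\bar s}>z)\le Ce^{-cz}$.

By \eqref{eq:e4} and \eqref{eq:near}, the first term of \eqref{eq:couple} is at most $C\log\ell/[s]$. Since $\Delta q\le A\mathsf e$, its integral over $[0,\bar s]$ is at most $A\,\E D_{\bar s}\le C$. By \eqref{eq:Aq} and the tail bound, the second term is at most
\[
C\rho+C\int_s^{s+C\log\ell}\pi_\sigma\,d\sigma
\]
in absolute value. Now \eqref{eq:near} yields \eqref{eq:disp}.

\emph{Step 3: the effect of a marginal unit of reserves.} For $x>0$ put $g_s=(\alpha\Delta F_s-H_s)/q$, and let $g_s(0)=0$. Let $x_\sigma$ be the flow of $\dot x=-q(x)$ from $x$. Variation of constants gives
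\begin{equation}\label{eq:flow}
F_s(x)=F_{s-\sigma}(x_\sigma)+\int_0^\sigma\alpha(x_z)\Delta F_{s-z}(x_z)\,dz\qquad(0\le\sigma\le s),
\end{equation}
and the same identity holds for $H$.

For $\chi\in C_c^\infty(0,\infty)$, set $F^\chi_\tau=\int\chi(s)F_{\tau+s}\,ds$, and define $H^\chi$ and $g^\chi$ likewise. Since $F$ is jointly continuous, so is $H^\chi=\partial_\tau F^\chi$. Then \eqref{eq:flow} shows that $F^\chi$ is $C^1$ for $x>0$, with $\partial_xF^\chi=g^\chi$. It also shows that $H_s(0)=\alpha(0)\Delta F_s(0)$.

For $x\ge1$ we simply have $|g_s|\le C(|\Delta F_s|+|H_s|)$. Let $0<x<1$. By \eqref{eq:e4}, the flow reaches zero at a time $t_x\le C\sqrt x\le Cq(x)$. For $s<t_x$ this gives $|g_s(x)|\le C/q(x)\le C/s$.

For $s\ge t_x$, let $M_s$ be the supremum of $|\Delta F_\sigma(z)|+|H_\sigma(z)|$ over $z\le2$ and $\sigma\in[s-t_x,s]$. Each of the differences
\[
H_s(x)-H_{s-t_x}(0),\qquad F_s(x)-F_{s-t_x}(0),\qquad F_s(x+1)-F_{s-t_x}(1)
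\]
is $O((t_x+x)M_s)$. For the first two use \eqref{eq:flow}. For the third use the bounds on $H$ and $g$ on $[1,2]$. Since $\alpha(x)=\alpha(0)+O(x)$ and $H_{s-t_x}(0)=\alpha(0)\Delta F_{s-t_x}(0)$, the numerator of $g_s(x)$ is $O((t_x+x)M_s)$. Hence $|g_s(x)|\le CM_s$.

Define
\[
\Gamma(\tau,x)^2=\int_\tau^\infty\big(g_s(x)^2+\Delta F_s(x)^2\big)ds .
\]
First consider the part of this integral below $S(x)$. For $x\ge1$ or $x=0$, multiply the two bounds in \eqref{eq:disp} to get $C\log^2\ell/[\tau]$. For $0<x<1$, the integrand is at most $C\log^2\ell/(s\wedge\ell^2)^2$, and $S(x)\le C\ell^2\log\ell$. This gives $C\log^3\ell/(\tau\wedge\ell^2)$.

For the remaining part, Proposition~\ref{prop:mix} and $\langle\tm,\cA f\rangle=0$ give $|\Delta F_s|+|H_s|\le CV(x)e^{-c_0s/\ell^2}$. If $C_1$ is large, then $|g_s|+|\Delta F_s|\le\ell^{-4}e^{-c_0s/(2\ell^2)}$ for $s\ge S(x)$. Altogether,
\begin{equation}\label{eq:Gamma}
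\Gamma(\tau,x)\le\frac{C\log^{3/2}\ell}{\sqrt{\tau\wedge\ell^2}}\,\one_{\{\tau\le S(x)\}}+C\ell^{-3}e^{-c_0\tau/(2\ell^2)} .
\end{equation}

\emph{Step 4: adding up the departures.} Now let $(X,q_\sigma,\alpha_\sigma)$ be the given plan, and restore the tildes. Apply It\^o's formula to $F^\chi_{t-\sigma}(X_\sigma)$ on $[t_1,t]$. This is legitimate up to the boundary: $|g^\chi|\le C_\chi/\tq$ is integrable in $x$, the path is monotone between jumps, and $q_\sigma=0$ a.e.\ on $\{X_\sigma=0\}$. Using the invariance of $\tm$, we get
\begin{multline*}
\langle m_t-\tm,F_0^\chi\rangle=\langle m_{t_1}-\tm,F^\chi_{t-t_1}\rangle\\
+\E\int_{t_1}^t\Big[(\tq(X_\sigma)-q_\sigma)\,g^\chi_{t-\sigma}(X_\sigma)+(\alpha_\sigma-\ta(X_\sigma))\,\Delta F^\chi_{t-\sigma}(X_\sigma)\Big]d\sigma .
\end{multline*}
Let $\|\chi\|_{L^2}=1$. By Proposition~\ref{prop:mix} and $V\le e^{C\ell}$, the first term is at most $y_0(t-t_1)$. The integrand is at most $C\loss_\sigma^{1/2}\Gamma(t-\sigma,X_\sigma)$. Apply Cauchy--Schwarz and \eqref{eq:Gamma}, and take the supremum over $\chi$ and $f$. For large $\ell$ the constants are absorbed by the definition of $\sk$. \qed

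\subsection{Proof of Proposition \ref{prop:fluid}}\label{app:fluid}

\emph{Step 1: a fluid equilibrium.} At price $P$ and shadow price $u$, a deterministic producer depletes her reserves at the net rate $\phi(P,u)=P-u-(u-k)^+/b$. This rate vanishes when $u$ equals
\[
\mu(P)=\min\Big\{P,\frac{k+bP}{1+b}\Big\}.
\]
The function $\mu$ is increasing, concave and $1$-Lipschitz, with $\mu(0)=0$ and $\mu(P_0)=\mu_0$.

Let $\mathcal C$ be the complete lattice of paths $P:[0,\infty)\to[A/(1+\gamma),P_0]$ with $e^{-\rho t}P(t)$ nonincreasing. For $P\in\mathcal C$, the function $e^{-\rho t}\mu(P(t))$ is also nonincreasing. Set $n(0)=\mu_0$, and for $x>0$ let $n(x)\in(0,\mu_0)$ be the unique solution of
\[
\int_0^\infty\phi\big(P(t),n(x)e^{\rho t}\big)^+dt=x .
\]
The integrand is at least $c$ as long as $n(x)e^{\rho t}\le c$. So $n(x)\ge n_0$ for $x\le\Xi/\rho$, where $n_0>0$ is a constant. Put
\[
u(t,x)=\min\{n(x)e^{\rho t},\ \mu(P(t))\}.
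\]
Both $n$ and $u$ increase with the path $P$. Hence $P\mapsto(A+\gamma\E u(\cdot,X_0))/(1+\gamma)$ is an increasing map of $\mathcal C$ into itself. By Tarski's theorem it has a fixed point $P^0$.

For this fixed point write $u_t=u(t,X_0)$, taken right-continuous, and
\[
q^0=P^0-u,\qquad\alpha^0=(u-k)^+/b,\qquad X_t^0=X_0-\int_0^t(q^0-\alpha^0).
\]
Then $P^0=A-\gamma Q^0$ with $Q^0=\E q^0$. Also $q^0\ge\alpha^0\ge0$ and $X^0\ge0$. The process $e^{-\rho t}u_t$ is nonincreasing, and it is constant until $X^0$ reaches zero. So $\omega=-d(e^{-\rho t}u_t)$ is a positive measure of mass at most $\mu_0$, carried by $\{X^0=0\}$.

For $t\ge t_*:=\rho^{-1}\log(\mu_0/n_0)$ we have $u=\mu(P^0)$. The equation $(1+\gamma)P=A+\gamma\mu(P)$ has the unique solution $P_0$. Thus after $t_*$ we have $q^0=\alpha^0=\theta_0$ and $\omega(dt)=\rho\mu_0e^{-\rho t}dt$.

\emph{Step 2: the shortfall of a plan.} Assume $T\ge t_*+1/\rho$. For any plan put
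\[
\loss^0=\tfrac12(q-q^0)^2+\psi(\alpha)-u\alpha+G(u)\ \ge\ \tfrac12(q-q^0)^2+\tfrac b2(\alpha-\alpha^0)^2 .
\]
Then $P^0q-\frac12q^2-\psi(\alpha)=\frac12(q^0)^2+G(u)+u(q-\alpha)-\loss^0$. Integration by parts gives
\[
\E\int_0^Te^{-\rho t}u_t(q_t-\alpha_t)\,dt=\E[u_0X_0]-\E\int_0^\infty X_{t\wedge T}\,\omega(dt).
\]
Completing the square in $Q$, we see that maximizing $\cW$ amounts to minimizing
\[
\mathcal D=\int_0^Te^{-\rho t}\Big(\frac\gamma2(Q-Q^0)^2+\E\loss^0_t\Big)dt+\E\int_0^\infty X_{t\wedge T}\,\omega(dt).
\]

\emph{Step 3: a plan with $\mathcal D\le C\ell$.} Take $\alpha=\alpha^0$ and $q=q^0-\alpha^0h(Y)$, where
\[
Y=X-X^0,\qquad h(z)=\frac1{1+z}-\frac z{\ell^2}.
\]
Given $X_0$, the process $Y$ starts at $0$ and has generator $\alpha^0_t\mathcal B$, where $\mathcal Bf=\Delta f-(1-h)f'$. Since $h\le h(0)=1$, we have $Y\ge0$ and $q\ge0$, so the plan is feasible. Moreover,
\[
\mathcal Bz^2\le3-2z^2/\ell^2,\qquad\mathcal B\log(1+z)\ge\tfrac12(1+z)^{-2}-\ell^{-2}.
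\]
The first inequality gives $\E[Y_t^2\mid X_0]\le2\ell^2$. The second then gives
\[
\E\int_0^\infty e^{-\rho t}\alpha_t^0(1+Y_t)^{-2}dt\le C(\log\ell+\ell^{-2}/\rho)\le C\ell .
\]
Hence $\E\int e^{-\rho t}(q-q^0)^2dt\le C\ell$. Also $\E\int X_{t\wedge T}\,\omega(dt)=\E\int Y_{t\wedge T}\,\omega(dt)\le C\ell$. Thus $\mathcal D\le C\ell$ for this plan, and therefore for the equilibrium.

\emph{Step 4: the moment bound.} Let $C_2=\rho t_*+1$ and $C_2/\rho\le t<T$. Apply Steps 1--3 to the equilibrium restarted at time $t-C_2/\rho$, when reserves still lie in $[0,\Xi/\rho]$. Keeping only the part of $\mathcal D$ over $[t_*,t_*+1/\rho]$ gives
\[
\int_{t-1/\rho}^t\E\big[\rho X_s+(\alpha_s-q_s)^2\big]ds\le C\ell .
\]
Choose $s_0$ in this interval with $\E X_{s_0}\le C\ell$. Since $X\le\Xi\ell^3$, we have $\E(\ell+X_{s_0})^{3/2}\le C\ell^{5/2}$. The drift of $(\ell+X)^{3/2}$ is at most $\frac32\sqrt{\ell+X}\,|\alpha-q|+C\ell^{-1/2}$. By Cauchy--Schwarz, its expected integral over $[s_0,t]$ is at most
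\[
C(\ell^4\cdot\ell)^{1/2}+C\ell^3\ell^{-1/2}\le C\ell^{5/2}.
\]
This proves the proposition. \qed

\end{document}
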